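\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\iext}{i_{\mathrm{ext}}}
\newcommand{\iint}{}
\renewcommand{\iint}{i_{\mathrm{int}}}
\newcommand{\val}{\operatorname{val}}
\begin{document}
\title{The General Formula for Uniform Common Randomness Capacity Holds for Sublinearly Many Rounds and Fails for Linearly Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniform common randomness generation from general sources, that is, from arbitrary sequences of joint distributions over finite alphabets, with rate-limited noiseless communication in both directions. The information-spectrum version of the Ahlswede--Csisz\'ar formula is shown to be the capacity when the number of rounds is sublinear in the block-length. Our main result is that it fails without this restriction. For every $\epsilon>0$ there are a binary general source and a rate $R>0$, both depending on $\epsilon$, such that the formula promises $1/6$ bit per symbol at communication rate $\epsilon R$, while no protocol of rate $R$ generates more than $\epsilon$. The proof rests on a direct product theorem for sequential composition, which carries the separation of information and communication due to Ganor, Kol and Raz to linear communication. As a consequence, the direct sum property of randomized communication complexity fails by any prescribed constant factor for partial Boolean functions whose complexity is linear in their input length.
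\end{abstract}

\section{Introduction}
Two terminals that observe correlated data can turn it into common randomness (CR) by communicating. Ahlswede and Csisz\'ar \cite{AC} studied this task in view of its use in identification \cite{AD}. For a memoryless source and a one-way link of rate $R$, they found the capacity to be the maximum of $I(U;X)$ over the Markov chains $U-X-Y$ with $I(U;X)-I(U;Y)\le R$. The formula extends to interactive protocols \cite{Tyagi,LCV,GJ}; see \cite{STW} for a survey. The variable $U$ then becomes a sequence of messages, and the two expressions become its external and its internal information.

Ezzine, Wiese, Deppe and Boche \cite{EWDB} removed all assumptions on the channel. They showed that the one-way formula gives the uniform CR (UCR) capacity over an arbitrary channel when $R$ is its Verd\'u--Han capacity \cite{VH}, and they proposed general sources as the next step. The information-spectrum method \cite{Han} supplies a natural candidate for such sources: replace each mutual information by a limit in probability of the corresponding density. We ask whether this candidate is the capacity. We let both terminals speak, and we take the links to be noiseless, because the obstruction is already present there.

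The answer depends on the number of rounds. With $o(n)$ rounds at block-length $n$, the formula is exact for every general source (Theorem~\ref{th1}). With linearly many rounds, it can overestimate the capacity by an arbitrarily large factor, even when the protocol is granted arbitrarily many times the rate that the formula asks for. The sublinear-round formula can likewise underestimate the capacity (Theorem~\ref{th2}). The construction also gives partial Boolean functions of linear randomized communication complexity that become cheaper, by any prescribed factor, when many instances are solved together (Theorem~\ref{th3}).

Theorem~\ref{th1} combines known tools: protocol compression \cite{BR}, the Poisson matching lemma \cite{LA} and backtracking on a tree \cite{FRPU}. The internal information density was introduced in \cite{TVVW}, where it characterizes the cost of simulating protocols with a restricted number of rounds.

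The main contribution is Theorem~\ref{th2}. The work closest to it is that of Ganor, Kol and Raz \cite{GKR}, who proved that communication can be exponentially larger than internal information; see also \cite{RS}. In these examples the communication is at most doubly logarithmic in the input length, so that they have no effect on rates. Taking many independent copies does not help, since independent copies can be compressed to their information \cite{BR}. We know of no earlier separation by an unbounded factor at linear communication.

We place copies of their example on a tree, so that the answer to one copy selects the next, and we correlate only the copies on the selected path. We then prove that the communication costs along this path add up. Because only one path is correlated, the dependence between the terminals is linear in the depth, and random sampling reduces the exponentially long observations to linear length. A key hidden behind a chain of pointers was used in \cite{BGGS,GS} to separate numbers of rounds, and pointer jumping on a tree was used in \cite{KR} to bound interactive channel capacity. Lemma~\ref{lem:expose} below is in the spirit of the disjointness bound in \cite{BJKS}, and Lemma~\ref{lem:sample} uses the sampling argument of \cite{GGR}.

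\textit{Outline:} Section~\ref{sec:model} contains the model and the results. Sections~\ref{sec:conv} and~\ref{sec:dir} prove the two halves of Theorem~\ref{th1}. Sections~\ref{sec:main} and~\ref{sec:sum} prove Theorems~\ref{th2} and~\ref{th3}. Section~\ref{sec:concl} concludes.

\textit{Notation:} The base of $\log$ is 2, $[M]=\{1,\dots,M\}$ and $a^{\pm}=\max\{\pm a,0\}$. The limits inferior and superior in probability are written $\text{p-}\liminf$ and $\text{p-}\limsup$. An event holds with high probability (w.h.p.) if its probability tends to one.

\section{System Model and Definitions}\label{sec:model}
\subsection{System Model}
A \emph{general source} is an arbitrary sequence of distributions $P_{X^nY^n}$ on $\mc X^n\times\mc Y^n$, where $\mc X$ and $\mc Y$ are finite. It is binary if $\mc X=\mc Y=\{0,1\}$. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$.

\begin{definition}
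A protocol is a finite binary tree whose inner vertices are assigned to the terminals. Starting at the root, the owner of the current vertex sends a bit, computed from its observation, which selects a child. The leaf reached is the transcript $\Pi$. The length of the protocol is the depth of the tree. A round is a maximal run of bits sent by one terminal. A CR-generation protocol has, in addition, outputs $K=\Phi(X^n,\Pi)$ and $L=\Psi(Y^n,\Pi)$ in a finite set $\mc K$.
\end{definition}
Protocols are deterministic unless private or public coins are mentioned.

\subsection{Achievable Rate and Capacity}
\begin{definition}
A number $H$ is an achievable UCR rate at communication rate $R\ge0$ if there are CR-generation protocols, one for each $n$, of length at most $nR+o(n)$, such that
\[
\Pb[K\ne L]\to0,\qquad \log|\mc K|=O(n),\qquad \log|\mc K|-H(K)=o(n),\qquad H(K)\ge nH-o(n).
\]
The UCR capacity $C(R)$ is the supremum of such $H$. We write $C_o(R)$ when the protocols are restricted to $o(n)$ rounds.
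\end{definition}

\begin{definition}
An auxiliary sequence with $r$ rounds is a finite-valued $U=(U_1,\dots,U_r)$ generated by kernels $W_j(u_j|u^{j-1},x^n)$ for odd $j$ and $W_j(u_j|u^{j-1},y^n)$ for even $j$. Its external and internal information densities are
\[
\iext=\log\frac{P(U|X^n,Y^n)}{P(U)},\qquad
\iint=\log\frac{P(U|X^n,Y^n)}{P(U|Y^n)}+\log\frac{P(U|X^n,Y^n)}{P(U|X^n)}.
\]
The general formula is
\begin{equation}\label{formula}
\Gamma(R)=\sup\Big\{\text{\rm p-}\liminf_{n\to\infty}\tfrac1n\iext\ :\ \text{\rm p-}\limsup_{n\to\infty}\tfrac1n\iint\le R\Big\},
\end{equation}
where one auxiliary sequence is chosen for each $n$. We write $\Gamma_o(R)$ when these sequences are restricted to $o(n)$ rounds.
\end{definition}
For $r=1$, the means of the two densities are $I(U;X^n)$ and $I(U;X^n)-I(U;Y^n)$, the quantities in \cite{AC,EWDB}.

\subsection{Main Results}
\begin{theorem}\label{th1}
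For every general source and every $R\ge0$,
\[
\Gamma_o(R)=C_o(R)\le C(R)\le\Gamma(R).
\]
\end{theorem}

Both inequalities can be far from equality.

\begin{theorem}\label{th2}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] There are a binary general source and an $R>0$ such that
\[
C(R)\le\epsilon\qquad\text{and}\qquad\Gamma(\epsilon R)\ge\tfrac16 .
\]
The second bound is attained by auxiliary sequences with at most $\epsilon n$ rounds.
\item[(b)] There are a binary general source and an $R>0$ such that
\[
\Gamma_o(R)\le\epsilon\qquad\text{and}\qquad C(\epsilon R)\ge\tfrac16 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The upper bound in (a) is proved in a strong form, and for terminals with private coins: the probability that they agree on a value outside a suitable set of $2^{\epsilon n}$ values tends to zero. It therefore also holds for $nR$ scheduled uses of two independent causal binary-input channels with arbitrary memory, since a receiver can simulate its channel from the input.
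\end{remark}

For a partial Boolean function $f$ of two inputs, let $\mathsf R(f)$ be the least length of a public-coin protocol that computes $f$ with error at most $1/3$ on every input in its domain. Let $f^h$ be the task of computing $h$ instances of $f$, with total error at most $1/3$. The direct sum problem asks how $\mathsf R(f^h)/h$ compares with $\mathsf R(f)$ \cite{FKNN}.

\begin{theorem}\label{th3}
For every $\epsilon>0$ there are an $R>0$ and partial Boolean functions $f_n$ on $\{0,1\}^n\times\{0,1\}^n$ such that, for all large $n$,
\[
\mathsf R(f_n)\ge Rn\qquad\text{and}\qquad\limsup_{h\to\infty}\frac{\mathsf R(f_n^h)}{h}\le\epsilon Rn .
\]
\end{theorem}

Apart from standard inequalities, the proofs use one earlier result.

\begin{theorem}[{\cite[Theorems 1 and 2]{GKR}}]\label{gkr}
For every sufficiently large integer $j$ there are a finite-valued pair of inputs $(S,T)$ and a Boolean function $\chi(S,T)$ with the following properties, where errors are averaged over the inputs.
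\begin{enumerate}
\item Every public-coin protocol of length at most $2^j$ for $\chi$ errs with probability at least $\frac12-2^{-j}$.
\item Some randomized protocol computes $\chi$ with error at most $2^{-j}$ and with $I(\Pi;S|T)+I(\Pi;T|S)=O(j)$.
\end{enumerate}
\end{theorem}

\section{Converse Proof of Theorem~\ref{th1}}\label{sec:conv}
Take protocols that achieve $H$ at rate $R$. Let $U$ consist of the rounds of $\Pi$ followed by $K$, with empty entries where needed. This is an auxiliary sequence with at most three more rounds than the protocol, and $P(U|X^n,Y^n)=1$.

The variable $D=\log|\mc K|+\log P_K(K)$ has mean $o(n)$. Since $\Eb2^{-D}\le1$, we have $\Eb D^-\le1$, and so $D/n\to0$ in probability. From $\iext\ge-\log P_K(K)\ge H(K)-D$ we obtain $\text{p-}\liminf\iext/n\ge H$.

Next,
\[
\iint=-\log P(\Pi|Y^n)-\log P(\Pi|X^n)-\log P(K|\Pi,Y^n).
\]
The last term is at most 1 w.h.p., because $L$ is a function of $(\Pi,Y^n)$ and $\Pb[K\ne L]\to0$. Let $\tau_A$ and $\tau_B$ count the bits sent by the two terminals. For fixed $y^n$, the strings that $A$ can send form a prefix-free set and determine $\Pi$. Kraft's inequality gives $\Eb[2^{-\tau_A}/P(\Pi|Y^n)]\le1$. Hence the first term is at most $\tau_A+\sqrt n$ w.h.p. In the same way, the second is at most $\tau_B+\sqrt n$ w.h.p. Thus $\text{p-}\limsup\iint/n\le R$, which proves $C\le\Gamma$ and $C_o\le\Gamma_o$.

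\section{Direct Proof of Theorem~\ref{th1}}\label{sec:dir}
A \emph{predictor} for $U_j$ is a distribution $Q_j$ on its alphabet that depends on $U^{j-1}$ and on the observation of the terminal that does not generate $U_j$. Given predictors, define the \emph{cost}
\[
J=\sum_{j=1}^rJ_j,\qquad J_j=\log\frac{W_j(U_j)}{Q_j(U_j)},
\]
where the conditioning is suppressed. If the predictors are the true conditional distributions, the chain rule gives $J=\iint$.

\begin{lemma}\label{lem:pred}
For any predictors and any $\gamma>0$, $\Pb[\iint>J+2\gamma]\le2^{1-\gamma}$.
\end{lemma}
\begin{proof}
The product $P'(u|y^n)=\prod_{j\text{ odd}}Q_j\prod_{j\text{ even}}W_j$ is a distribution on $u$. So is the symmetric product $P''(u|x^n)$. We have
\[
\iint-J=\log\frac{P'(U|Y^n)}{P(U|Y^n)}+\log\frac{P''(U|X^n)}{P(U|X^n)}.
\]
Each ratio has mean at most 1, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:sim}
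Let $1\le r_n=o(n)$ and $0\le\theta_n=O(n)$. For each $n$, let kernels with at most $r_n$ rounds and predictors be given, on any finite input sets. There are a protocol with public coins $\omega$, length $\theta_n+o(n)$ and $o(n)$ rounds, and a function $U(x,y,\omega)$, such that for every input $(x,y)$:
\begin{enumerate}
\item $U(x,y,\omega)$ has the distribution prescribed by the kernels;
\item both terminals output $U(x,y,\omega)$, except with probability $\Pb[J>\theta_n|x,y]+o(1)$.
\end{enumerate}
The $o(\cdot)$ terms depend only on the sequences $r_n$ and $\theta_n$.
\end{lemma}
\begin{proof}
Choose integers $w\to\infty$ with $w^2r_n=o(n)$. We first allow the terminals an oracle that announces whether two submitted symbols are equal.

For round $j$, draw public independent standard exponential variables $\xi_u$, one for each symbol. The sender takes $U_j=\arg\min_u\xi_u/W_j(u)$, which has law $W_j$. The minimum $\xi^*$ is standard exponential and independent of $U_j$. The receiver orders the symbols by $\xi_u/Q_j(u)$. Given $U_j=u$ and $\xi^*$, each other $\xi_{u'}$ is a shifted exponential variable. It therefore puts $u'$ before $u$ with probability at most $\xi^*W_j(u)Q_j(u')/Q_j(u)$. So, given $U_j$, the mean number of symbols preceding it is at most $2^{J_j}$.

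In one \emph{step}, the sender transmits a new public $w$-bit random hash of $U_j$. The receiver picks the first symbol that fits all hashes of this round, and the oracle compares it with $U_j$. The round ends on the answer ``equal''. Its number of steps $N_j$ satisfies $\Pb[N_j>i\,|\,U^j]\le2^{J_j^+-iw}$. Hence $\Eb(N_j-J_j^+/w)^+\le3$, where we disregard the event $J_j=\infty$. Also $\Eb J_j^-\le1$, since $\Eb2^{-J_j}\le1$. By Markov's inequality,
\[
\sum_jN_j\le\tau:=\lceil\theta_n/w+n/w^2\rceil,
\]
except with probability $\Pb[J>\theta_n|x,y]+4r_nw^2/n$. We append idle steps after the last round.

We now remove the oracle. Put $w'=\lceil\sqrt w\rceil$. The terminals keep a common record of steps with their answers, and they repeat the following iteration $\tau+\lceil\tau/w\rceil$ times. Using a fresh $w'$-bit hash, they compare the lists of symbols that they submitted at the recorded answers ``equal''. If the hashes differ, they delete the last step. Otherwise they perform the next step, with another fresh $w'$-bit hash in place of the oracle.

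An answer ``unequal'' is always right. So the record is a prefix of the run with the oracle exactly when the two lists coincide. Consider the length of the longest correct prefix of the record minus the number of steps after it. It rises by one in an iteration without a hash collision, and it falls by at most one otherwise. An iteration has a collision with probability at most $2^{1-w'}$. Thus at most $\tau/(2w)$ iterations have one, except with probability $8w2^{-w'}=o(1)$. In that case the first $\tau$ steps end up correct. Each iteration takes at most $w+2w'+2$ bits and $O(1)$ rounds, which gives the stated bounds.
\end{proof}

Now take auxiliary sequences with $o(n)$ rounds that satisfy the constraint in \eqref{formula} and $\text{p-}\liminf\iext/n>H+2\gamma$, where $H\ge0$ and $\gamma>0$. Choose $\theta_n=nR+o(n)$ with $\Pb[\iint>\theta_n]\to0$, and apply Lemma~\ref{lem:sim} with the true predictors. Since $U$ is a function of $(X^n,Y^n,\omega)$,
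\[
\Eb\big[2^{\iext}P(U|\omega)\big]\le\Eb_\omega\sum_uP(u|\omega)\sum_{x^n,y^n}P(x^n,y^n|u)=1 .
\]
So we can fix $\omega$ such that, w.h.p., both terminals obtain $U$ and $P(U|\omega)\le2^{-n(H+\gamma)}$. Put the values $u$ that obey this bound, one after another, into the currently lightest of $\lceil2^{nH}\rceil$ bins, and put all other values into the first bin. The bin index is within variational distance $o(1)$ of uniform. The terminals output it, and this achieves $H$. Hence $\Gamma_o\le C_o$. The inequality $C_o\le C$ is trivial, so Theorem~\ref{th1} is proved.

\section{Proof of Theorem~\ref{th2}}\label{sec:main}
\subsection{Tests and Gadgets}
In this section protocols may use private coins. On input $(x,y)$, a vertex $\pi$ is reached with probability $\alpha_\pi(x)\beta_\pi(y)$. The factor of a terminal equals 1 at the root, does not increase along a path, and changes only when that terminal speaks. Given the inputs and that $\pi$ is reached, the coins of the terminals remain independent. The rest of the run is therefore again a private-coin protocol.

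Let $c\ge2^{20}$ be a power of two. For part (a), a \emph{segment} is a protocol of length at most $c$. For part (b), it is such a protocol with at most one round. The arguments apply to both meanings unless we say otherwise. A \emph{$k$-segment test} consists of $k$ successive segments, which may be empty and may depend on the transcript so far. After them the terminals privately output numbers $\phi,\psi\in[-1,1]$. The \emph{kernel} of the test is $\Lambda(x,y)=\Eb[\phi\psi|x,y]$.

\begin{definition}
A gadget is a finite-valued triple $(S,T,Z)\sim\mu$ in which $Z$ is uniform on $[M]$, $M\ge64$, and $Z$ is independent of $S$ and also independent of $T$. It is $\eta$-hard if the following holds for every segment run on $(S,T)$: any list of at most $c^4$ elements of $[M]$ that one terminal computes from its input, its coins and the transcript contains $Z$ with probability at most $\eta$.
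\end{definition}

\subsection{Stopping a Segment}\label{sec:stop}
Let $A$ hold $(S,X_1,\dots,X_M)$ and let $B$ hold $(T,Y_1,\dots,Y_M)$. Under a measure $\Pb_0$, let the variables $X_z\sim\nu$ and $Y_z\sim\nu'$ be independent of each other and of the gadget. For a function $f$ of the input of $A$, put
\[
f^s=\Eb_0[f|S=s],\qquad f^{s,z}(x)=\Eb_0[f|S=s,X_z=x].
\]
Define $g^t$ and $g^{t,z}$ for $B$ in the same way. Norms of functions of $x$ or $y$ refer to $\nu$ or $\nu'$.

Consider one segment. We say that $A$ \emph{exposes} $z$ at the vertex $\pi$ if $\alpha_\pi^{S,z}(X_z)>2\alpha_\pi^S$. Let $\mc E_A$ be the set of indices that $A$ exposes at some vertex of the run. Define $\mc E_B$ likewise.

\begin{lemma}\label{lem:expose}
If the gadget is $\eta$-hard, then $\Pb_0[Z\in\mc E_A]$ and $\Pb_0[Z\in\mc E_B]$ are at most $\eta+6c^{-2}$.
\end{lemma}
\begin{proof}
Condition on $(S,T)=(s,t)$ and on reaching $\pi$. Then $(X_1,\dots,X_M)$ has density $\alpha_\pi/\alpha_\pi^s\le1/\alpha^s_\pi$ with respect to $\nu^M$, and its marginals have densities $\varrho_z=\alpha_\pi^{s,z}/\alpha_\pi^s$. Relative entropy with respect to a product measure is superadditive, so
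\[
\sum_z\Eb_\nu[\varrho_z\ln\varrho_z-\varrho_z+1]\le\ln(1/\alpha_\pi^s).
\]
The function $\varrho\ln\varrho-\varrho+1$ is nonnegative, and it is at least $\varrho/6$ for $\varrho\ge2$. Hence the conditional mean number of indices exposed at $\pi$ is at most $6\ln(1/(\alpha_\pi^s\beta_\pi^t))$. We weight this bound by the probability $\alpha_\pi^s\beta_\pi^t$ and sum over the vertices at one depth. The result is at most six times the entropy of a truncated transcript, and so at most $6c$. Summing over the depths gives $\Eb_0|\mc E_A|\le6c^2$. Thus $|\mc E_A|>c^4$ has probability at most $6c^{-2}$.

Under $\Pb_0$, the $X_z$ and $Y_z$ are private coins in a segment run on $(S,T)$, and $A$ can compute $\mc E_A$. Apply hardness to the list that equals $\mc E_A$ if $|\mc E_A|\le c^4$ and is empty otherwise. The case of $\mc E_B$ is symmetric.
\end{proof}

Fix $(s,t,z)$ and regard all $X_{z'}$ and $Y_{z'}$ with $z'\ne z$ as private coins. The segment becomes a protocol with input $(x,y)=(X_z,Y_z)$ and factors $\alpha_\pi^{s,z}(x)$ and $\beta_\pi^{t,z}(y)$. Stop it when $z$ is first exposed, or at its end if this never happens. Nothing is exposed at the root, and only the terminal that has just spoken can newly expose $z$. A \emph{stop} $\sigma$ is thus a vertex $\pi$ together with exactly one of three reasons: end, $A$ or $B$.

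Whether $A$ exposes $z$ at a vertex depends only on $x$, and similarly for $B$. Hence the probability of $\sigma$ has the form $f_\sigma(x)g_\sigma(y)$. Here $f_\sigma$ is $\alpha_\pi^{s,z}$ times the indicator of a condition on $x$, and $g_\sigma$ is $\beta_\pi^{t,z}$ times the indicator of a condition on $y$. With $\pi^-$ denoting the parent of $\pi$, we have
\begin{align}
&f_\sigma\le2\alpha_\pi^s,\qquad\ \ g_\sigma\le2\beta_\pi^t &&\text{for an end stop,}\label{end}\\
&f_\sigma\le2\alpha_{\pi^-}^s,\qquad g_\sigma\le2\beta_\pi^t=2\beta_{\pi^-}^t &&\text{for an $A$-stop.}\label{astop}
\end{align}
The first bound in \eqref{astop} holds because $\alpha^{s,z}_\pi\le\alpha^{s,z}_{\pi^-}$ and $z$ was not exposed at $\pi^-$. Splitting the event $Z\in\mc E_A$ according to the first exposure by $A$ gives
\begin{equation}\label{mass}
\Eb_\mu\sum_{A\text{-stops}}\|f_\sigma\|_1\,\beta_\pi^T=\Pb_0[Z\in\mc E_A].
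\end{equation}
The symmetric statements hold for $B$-stops.

\subsection{A Direct Product Theorem for Sequential Composition}
Fix a gadget and an integer $\ell\ge1$. Let $\mc X_0=\mc Y_0=\{0,1\}^\ell$, with uniform measures $\nu_0$ and $\nu_0'$. An element of $\mc X_d$ is a tuple $(s,x_1,\dots,x_M)$ with $x_z\in\mc X_{d-1}$, and $\nu_d=\mu_S\times\nu_{d-1}^M$. Define $\mc Y_d$ and $\nu'_d$ with $T$ in place of $S$. Each terminal thus holds a labelling of the $M$-ary tree of depth $d$.

We define two densities $p_d$ and $q_d$ with respect to $\nu_d\times\nu_d'$. Put $p_0(x,y)=2^\ell\,\mathbf 1[x=y]$ and $q_0=1$. Let
\begin{equation}\label{tree}
p_d\big((s,x_1,\dots,x_M),(t,y_1,\dots,y_M)\big)=\sum_z\frac{\mu(s,t,z)}{\mu_S(s)\mu_T(t)}\,p_{d-1}(x_z,y_z),
\end{equation}
and let $q_d$ obey the same recursion. Under either density, a path descends from the root. Its inner vertices carry independent copies of the gadget, each $Z$ selects the next vertex, and all labels off the path are independent. Under $p_d$, the two labels at the final leaf are equal, and we call their value the \emph{key}. Under $q_d$, they are independent.

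Both densities have marginals $\nu_d$ and $\nu_d'$. With $2^m=\max_{s,t}\mu(s,t)/(\mu_S(s)\mu_T(t))$, they satisfy
\begin{equation}\label{dens}
q_d\le2^{md},\qquad p_d\le2^{md+\ell}.
\end{equation}
Put $\Delta_d=p_d-q_d$ and $\langle\Delta_d,\Lambda\rangle=\Eb_{\nu_d\times\nu'_d}[\Delta_d\Lambda]$.

\begin{lemma}\label{lem:dp}
If the gadget is $40c^{-2}$-hard, then the kernel of every $k$-segment test satisfies
\[
|\langle\Delta_d,\Lambda\rangle|\le2^{1+4k-d}.
\]
\end{lemma}
\begin{proof}
Let $F(d,k)$ be the supremum of the left side. Let $G(d,k)$ be the supremum of $|\langle\Delta_d,fg\Lambda\rangle|$ over $k$-segment tests and functions $f(x)$, $g(y)$ with $\|f\|_2,\|g\|_2\le1$. Both are at most 2, by the Cauchy--Schwarz inequality under $p_d$ and $q_d$. By \eqref{tree}, a pairing with $\Delta_d$ is computed in three steps: fix $(s,t,z)$ and average over the subtrees other than $z$, pair the result with $\Delta_{d-1}$, and average over $\mu$. We derive three recursions for $d\ge1$.

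\emph{Removing the weights.} We may take $f,g\ge0$, since their signs can be moved into $\phi$ and $\psi$. Averaging $fg\Lambda$ over the other subtrees gives $f^{s,z}(x)g^{t,z}(y)\Lambda'(x,y)$. Here $\Lambda'$ is the kernel of the $k$-segment test in which the terminals privately draw those subtrees from the laws tilted by $f$ and $g$. Write $\tilde f=f^{s,z}-f^s$ and $\tilde g=g^{t,z}-g^t$.

For fixed $s$, the $M$ functions $f^{s,z}(X_z)-f^s$ are orthogonal projections of $f$ onto mutually orthogonal subspaces. Since $Z$ is uniform and independent of $S$, Bessel's inequality gives
\begin{equation}\label{bessel}
\Eb_\mu\|\tilde f\|_2^2\le1/M,\qquad\text{and likewise}\qquad\Eb_\mu\|\tilde g\|_2^2\le1/M .
\end{equation}
By Jensen's inequality, each of $\Eb_\mu(f^S)^2$, $\Eb_\mu(g^T)^2$ and $\Eb_\mu\|g^{T,Z}\|_2^2$ is at most 1. We expand $f^{s,z}g^{t,z}=f^sg^t+\tilde fg^{t,z}+f^s\tilde g$ and apply the Cauchy--Schwarz inequality under $\mu$. This yields
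\begin{equation}\label{recG}
G(d,k)\le F(d-1,k)+2M^{-1/2}\,G(d-1,k).
\end{equation}

\emph{No communication.} For $k=0$ the kernel is a product, which we absorb into $f$ and $g$, now of arbitrary sign. Since $\Delta_{d-1}$ has zero marginals, only the term $\tilde f\tilde g$ contributes. By \eqref{bessel}, $G(d,0)\le G(d-1,0)/M$. Therefore
\begin{equation}\label{rec0}
F(d,0)\le G(d,0)\le2M^{-d}.
\end{equation}

\emph{Spending a segment.} Let $k\ge1$, and stop the first segment as in Section~\ref{sec:stop}. For fixed $(s,t,z)$, the averaged kernel is $\sum_\sigma f_\sigma g_\sigma\Lambda_\sigma$, where $\Lambda_\sigma$ is the kernel of the rest of the test.

After an end stop, $k-1$ segments remain. By \eqref{end}, the factors $f_\sigma/(2\alpha_\pi^s)$ and $g_\sigma/(2\beta_\pi^t)$ can be moved into the outputs. The products $\alpha_\pi^s\beta_\pi^t$ sum to one over the leaves of the segment. So the end stops contribute at most $4F(d-1,k-1)$.

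After an $A$-stop, at most $k$ segments remain, and the contribution is at most $\|f_\sigma\|_2\|g_\sigma\|_2\,G(d-1,k)$. By \eqref{astop},
\[
\|f_\sigma\|_2\|g_\sigma\|_2\le2\sqrt2\,\sqrt{\alpha_{\pi^-}^s\beta_{\pi^-}^t}\ \sqrt{\|f_\sigma\|_1\beta_\pi^t}.
\]
Every inner vertex has two children and the depth is at most $c$, so $\sum_\pi\alpha_{\pi^-}^s\beta_{\pi^-}^t\le2c$. The Cauchy--Schwarz inequality, \eqref{mass} and Lemma~\ref{lem:expose} give
\[
\Eb_\mu\sum_{A\text{-stops}}\|f_\sigma\|_2\|g_\sigma\|_2\le4\sqrt{c\cdot46c^{-2}}\le\tfrac1{32}.
\]
The same holds for $B$-stops, and hence
\begin{equation}\label{recF}
F(d,k)\le4F(d-1,k-1)+\tfrac1{16}G(d-1,k).
\end{equation}

Put $b=2^{1+4k-d}$. We prove $F(d,k)\le b$ and $G(d,k)\le4b$ by induction on $d$. Both hold for $d=0$. For $d\ge1$, \eqref{recG} gives $G\le2b+16M^{-1/2}b\le4b$. If $k=0$, then \eqref{rec0} gives $F\le b$. If $k\ge1$, then \eqref{recF} gives $F\le4\cdot\frac b8+\frac1{16}\cdot8b=b$.
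\end{proof}

\subsection{Two Hard Gadgets}
The path passes through linearly many gadgets, so the cheap way of solving a gadget must be free of error.

\begin{lemma}\label{lem:gadget}
For all sufficiently large $c$ and $M=c^7$, there are $40c^{-2}$-hard gadgets in which $Z$ is a function of $(S,T)$ and the following holds.
\begin{enumerate}
\item[(a)] For general segments: there is an auxiliary sequence $V$ for $(S,T)$ that determines $Z$ almost surely and has $I(V;S|T)+I(V;T|S)\le\kappa=O(\log^2c)$.
\item[(b)] For one-round segments: there is a deterministic protocol of length $\kappa=28\log c$ whose transcript determines $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Theorem~\ref{gkr} with $2^j=c^8$. Give the terminals $\log M$ independent instances, whose values form a string $\boldsymbol\chi\in\{0,1\}^{\log M}$. Give them also independent uniform strings $\rho_A$ and $\rho_B$ of this length, one each. Call the resulting inputs $S'$ and $T'$, and put $Z=\boldsymbol\chi\oplus\rho_A\oplus\rho_B$. Then $(S',T',Z)$ is a gadget.

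To prove hardness, let $\mc L$ be a list computed after one segment. Let $Z^{(i)}$ agree with $Z$ in its first $i$ bits and have fresh uniform bits elsewhere. Then $\Pb[Z^{(0)}\in\mc L]\le c^4/M$. Consider the following protocol for the $i$th instance. The other instances, $\rho_A$, $\rho_B$ and the fresh bits are drawn publicly, and the segment is run. The holder of $\mc L$ announces the $i$th bit of $Z^{(i-1)}$ as its guess of $Z_i$ if $Z^{(i-1)}\in\mc L$, and the opposite bit otherwise. The guess is right with probability
\[
\tfrac12+\Pb[Z^{(i)}\in\mc L]-\Pb[Z^{(i-1)}\in\mc L],
\]
and it yields an equally good guess of $\chi_i$. By Theorem~\ref{gkr}, the difference is at most $c^{-8}$. Summing over $i$ shows that the gadget is $2c^{-2}$-hard.

Next we add tags $X_z,Y_z\in[M^2]$ for $z\in[M]$. Given $(S',T',Z)$, the pairs of tags are independent. The pair $(X_Z,Y_Z)$ is uniform among the equal pairs, and every other pair is uniform among the unequal ones. Put $S=(S',X_1,\dots,X_M)$ and $T=(T',Y_1,\dots,Y_M)$. Each terminal's tags are uniform and independent of $(S',T',Z)$, so $(S,T,Z)$ is a gadget.

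At a price of $1/M$ in variational distance, we may let the two tags at each $z\ne Z$ be independent. Then Section~\ref{sec:stop} applies to $(S',T',Z)$. Suppose that $A$ computes the list $\mc L$. For end stops and $A$-stops we bound $g_\sigma$ by $2\beta_\pi^t$. What remains depends only on $x$, whose law is the same as under $\Pb_0$. For $B$-stops we bound $f_\sigma$ by $2\alpha^s_\pi$ instead. Together with \eqref{mass} and Lemma~\ref{lem:expose}, this gives
\[
\Pb[Z\in\mc L]\le\frac1M+2\Pb_0[Z\in\mc L]+2\Pb_0[Z\in\mc E_A]+2\Pb_0[Z\in\mc E_B]\le(1+4+16+16)c^{-2}.
\]
Lists computed by $B$ are treated symmetrically.

The sequence $V$ starts with the low-information protocol of Theorem~\ref{gkr}, run on each instance. Any public coins are sent by $A$ at no cost in information. Call this part $V'$. It depends on the inputs only through $(S',T')$, so $I(V';S|T)\le I(V';S'|T')$, and symmetrically. The instances are independent, so the internal information of $V'$ is $O(\log^2c)$.

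The terminals then exchange $\rho_A$ and $\rho_B$, obtain a candidate $\hat Z$, and exchange their tags at $\hat Z$. If these agree, then $\hat Z=Z$. Otherwise they exchange all tags, which reveals $Z$. This happens with probability at most $c^{-8}\log M$ and takes $4M\log M$ bits. The messages after $V'$ thus have entropy $O(\log c)$, and they add at most twice this amount to the internal information.

(b) Let $S=(i,a_1,\dots,a_M)$ and $T=(j,b_1,\dots,b_M)$ have independent uniform entries in $[M]$, and let $Z=a_j+b_i$ modulo $M$. Exchanging $i$, $j$, $b_i$ and $a_j$ takes $4\log M$ bits. Suppose that only $A$ speaks in a segment. The view of $A$ is independent of $Z$, so its list succeeds with probability at most $c^{-3}$. Moreover,
\[
I(a_j;\Pi,i,j)=\frac1M\sum_{j'}I(a_{j'};\Pi|i)\le\frac cM=c^{-6}.
\]
By Pinsker's inequality, the list of $B$ succeeds with probability at most $2c^{-3}$. The case in which $B$ speaks is symmetric.
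\end{proof}

\subsection{Shortening the Observations}
The tree labellings are exponentially long. The next lemma lets us keep only a random sample of them. For a function $\Delta$ on a finite set $\mc X'\times\mc Y'$, let $\val(\nu,\nu')$ be the supremum of $|\Eb_{\nu\times\nu'}[\Delta\Lambda]|$ over the kernels of $k$-segment tests. Put $\tau=kc$.

\begin{lemma}\label{lem:sample}
Let $|\Delta|\le D$, and let $\hat\nu'$ be the empirical distribution of $N$ independent samples from $\nu'$. For every integer $h\ge1$,
\[
\Eb\val(\nu,\hat\nu')\le\val(\nu,\nu')+\frac{2^{\tau+1}D}{\sqrt h}+D\sqrt{\frac{h(\ln|\mc X'|+2^{\tau+2})}{N}} .
\]
The same holds with the roles of the terminals exchanged.
\end{lemma}
\begin{proof}
By convexity, it suffices to consider deterministic tests with outputs $\pm1$. There are at most $3^{2^{\tau+1}}$ protocol trees. For a given tree, the behaviour of $A$ on input $x$ is a vector $\mathbf a(x)=(\alpha_\pi(x)\phi_\pi(x))_\pi$ with entries in $\{0,\pm1\}$, indexed by the leaves. The behaviour $\mathbf b(y)$ of $B$ is defined likewise, and $\Lambda(x,y)=\mathbf a(x)\cdot\mathbf b(y)$.

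Let $\|\mathbf w\|$ be the maximum of $\mathbf w\cdot\mathbf b$ over all behaviours $\mathbf b$. This is a seminorm with $\|\mathbf w\|\le\|\mathbf w\|_1$ and $\|\mathbf a(x)\|\le1$. Optimizing over the behaviour of $B$ shows that $\val(\nu,\nu')$ is the maximum, over trees and maps $\mathbf a$, of the $\nu'$-mean of
\[
g(y)=\big\|\Eb_{x\sim\nu}[\Delta(x,y)\mathbf a(x)]\big\| .
\]
The same holds for $\hat\nu'$.

Draw $x_1,\dots,x_h$ independently from $\nu$ and put $g'(y)=\|\frac1h\sum_i\Delta(x_i,y)\mathbf a(x_i)\|$. A variance bound in each coordinate gives $\Eb|g(y)-g'(y)|\le2^\tau D/\sqrt h$ for every $y$. All possible functions $g'$, for all trees and all $\mathbf a$, lie in one family $\mc G$ of $[0,D]$-valued functions with
\[
|\mc G|\le3^{2^{\tau+1}}\big(|\mc X'|\,3^{2^\tau}\big)^h .
\]
Therefore
\[
\val(\nu,\hat\nu')-\val(\nu,\nu')\le\frac{2^{\tau+1}D}{\sqrt h}+\max_{g'\in\mc G}\big(\Eb_{\hat\nu'}g'-\Eb_{\nu'}g'\big).
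\]
By Hoeffding's lemma, the maximum has mean at most $D\sqrt{\ln|\mc G|/N}$.
\end{proof}

\subsection{The Source}\label{sec:source}
Take the gadget from the relevant part of Lemma~\ref{lem:gadget}, with $c$ so large that $10(\kappa+2)\le\epsilon c$. From now on, constants in $O(\cdot)$ depend only on the gadget. For a small $\delta>0$ and large $n$, put
\[
d=\lfloor\delta n\rfloor,\quad k=\lfloor d/8\rfloor,\quad\tau=kc,\quad\ell=\lfloor n/5\rfloor,\quad N=2^n,\quad R=c\delta/10 .
\]

For part (a), define an auxiliary sequence $U$ on the tree labellings as follows. Generate $V$ from the labels at the root, move to the child that $V$ determines, and repeat until a leaf is reached. Finally, let $A$ send its label at that leaf. As predictors, use the true conditional distributions under $\mu$ for the copies of $V$, and the point mass at the leaf label of $B$ for the last message. Under $p_d$, the cost $J$ is a sum of $d$ independent copies of a bounded variable with mean at most $\kappa$. Hence $J\le(\kappa+1)d$ w.h.p.

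In both parts, draw $x_1,\dots,x_N$ from $\nu_d$ and $y_1,\dots,y_N$ from $\nu'_d$, all independently. Write $\hat\Eb g=N^{-2}\sum_{i,j}g(x_i,y_j)$. If $\delta$ is small enough, the following nonnegative quantities have means that tend to zero:
\begin{enumerate}
\item[(i)] the supremum of $|\hat\Eb[\Delta_d\Lambda]|$ over $k$-segment tests;
\item[(ii)] $\sum_{a\in\{0,1\}^\ell}\big|\hat\Eb\big[p_d\mathbf 1[\text{key}=a]\big]-2^{-\ell}\big|$;
\item[(iii)] in part (a), $\hat\Eb\big[p_d\,\Pb[J>(\kappa+1)d\,|\,x,y]\big]$.
\end{enumerate}
For (i), Lemma~\ref{lem:dp} gives $\val(\nu_d,\nu_d')\le2^{1-d/2}$. We apply Lemma~\ref{lem:sample} once for each terminal, with $h=\lceil2^{n/2}\rceil$. By \eqref{dens} we may take $D=2^{n/5+O(\delta n)}$, and $\ln|\mc X_d|$ and $\ln|\mc Y_d|$ are at most $n2^{O(\delta n)}$. So the error terms are $O(\sqrt n)\,2^{-n/20+O(\delta n)}$. For (ii), the key is uniform under $p_d$, and $\hat\Eb g$ has variance at most $2D^2/N$ whenever $0\le g\le D$. The mean of (ii) is thus at most $2^\ell D\sqrt{2/N}=O(2^{-n/10+O(\delta n)})$. The mean of (iii) is the probability under $p_d$ that $J>(\kappa+1)d$.

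Fix samples for which (i)--(iii) tend to zero. Identify $[N]$ with $\{0,1\}^n$, and define the source by
\[
P_{X^nY^n}(i,j)=\frac{p_d(x_i,y_j)}{N^2\,\hat\Eb p_d}.
\]
For the finitely many small $n$ the choice is arbitrary. By (ii), $\hat\Eb p_d\to1$, and the key of $(x_i,y_j)$ is within variational distance $o(1)$ of uniform. Statement (i) also covers tests that use the indices $(i,j)$, because a terminal that knows only its labelling can privately draw a uniform index carrying that labelling.

\subsection{The Upper Bounds}
Consider CR-generation protocols, possibly with private coins, of length $nR+o(n)$. In part (b), assume that they have $o(n)$ rounds. They can be cut into at most $\delta n/10+o(n)\le k$ segments, and they have at most $2^\tau$ transcripts. For a transcript $\pi$ and $a\in\mc K$, put
\[
\lambda_{\pi,a}=\frac1N\sum_i\alpha_\pi(i)\,\Pb[K=a|i,\pi],
\]
and define $\lambda'_{\pi,a}$ from $\beta_\pi$ and $L$ in the same way. For each $\pi$, both arrays sum over $a$ to at most 1. Hence the set
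\[
\mc K_1=\Big\{a:\max_\pi\lambda_{\pi,a}>2^{-\tau-md-d}\Big\}
\]
has at most $2^{2\tau+md+d}$ elements. This is at most $2^{\epsilon n}$ if $(c/4+m+1)\delta\le\epsilon$, which we now require.

Let $\Lambda(i,j)=\Pb[K=L\notin\mc K_1|i,j]$. Choose independent uniform signs $\zeta(a)$, $a\in\mc K$. Then $\Lambda$ is the average of the kernels of the tests with outputs $\phi=\zeta(K)\mathbf 1[K\notin\mc K_1]$ and $\psi=\zeta(L)$. By (i) and \eqref{dens},
\[
\hat\Eb[p_d\Lambda]\le\hat\Eb[q_d\Lambda]+o(1)\le2^{md}\sum_\pi\sum_{a\notin\mc K_1}\lambda_{\pi,a}\lambda'_{\pi,a}+o(1)\le2^{-d}+o(1).
\]
Thus $\Pb[K=L\notin\mc K_1]\to0$. If $\Pb[K\ne L]\to0$ and $\log|\mc K|=O(n)$, it follows that $H(K)\le\epsilon n+o(n)$. This proves $C(R)\le\epsilon$ in part (a). In part (b) it proves $C_o(R)\le\epsilon$, and so $\Gamma_o(R)\le\epsilon$ by Theorem~\ref{th1}.

\subsection{The Lower Bounds}
In part (a), generate $U$ from $(x_i,y_j)$. It has $O(\delta n)$ rounds. By (iii) and Lemma~\ref{lem:pred}, $\iint\le(\kappa+1)d+2\sqrt n$ w.h.p. Hence
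\[
\text{p-}\limsup\tfrac1n\iint\le(\kappa+1)\delta\le\epsilon R .
\]
Let $2^{-m'}$ be the least positive value of $P_{V|ST}$. Then $P(U|X^n,Y^n)\ge2^{-m'd}$ almost surely. Since $U$ contains the key, (ii) shows that $P(U)\le2^{1-\ell}$ w.h.p. Therefore $\text{p-}\liminf\iext/n\ge\frac15-m'\delta$. For small $\delta$ this is at least $\frac16$, and the number of rounds is at most $\epsilon n$.

In part (b), the terminals follow the path using $\kappa d\le\epsilon Rn$ bits and output their leaf labels. These are equal with probability one and, by (ii), asymptotically uniform. Hence $C(\epsilon R)\ge\frac15$. This completes the proof of Theorem~\ref{th2}.

\section{Proof of Theorem~\ref{th3}}\label{sec:sum}
We may assume $\epsilon<1$. Use the gadget of Lemma~\ref{lem:gadget}(a) and the parameters of Section~\ref{sec:source}, but with $\ell=1$. On the support of $q_d$, the path is a function of $(x,y)$. Let $f(x,y)$ be the sum modulo 2 of the two labels at its final leaf. Since $p_0-q_0=(-1)^{x\oplus y}$, the recursion \eqref{tree} gives $\Delta_d=(-1)^fq_d$.

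Let $U$ consist of the $d$ copies of $V$ along the path, with the same predictors as before. Let $\mc D$ be the set of pairs with $q_d(x,y)>0$ and $\Eb[J|x,y]\le(\kappa+1)d$. Under $q_d$, the variable $\Eb[J|x,y]$ is a sum of $d$ independent copies of a bounded variable with mean at most $\kappa$. So $\mc D$ holds w.h.p. As in Section~\ref{sec:source}, we can fix samples for which (i) tends to zero, $\hat\Eb q_d\to1$ and $\hat\Eb[q_d\mathbf 1_{\mc D^c}]\to0$. Define $f_n(i,j)=f(x_i,y_j)$ whenever $(x_i,y_j)\in\mc D$.

Suppose that a public-coin protocol of length at most $\tau$ computes $f_n$ with error at most $1/3$. Let $\phi$ be $-1$ raised to its output, and let $\psi=1$. The resulting kernel is an average of kernels of $k$-segment tests, and
\[
\hat\Eb[\Delta_d\Lambda]\ge\tfrac13\hat\Eb[q_d\mathbf 1_{\mc D}]-\hat\Eb[q_d\mathbf 1_{\mc D^c}]\to\tfrac13 .
\]
This contradicts (i). Hence $\mathsf R(f_n)>\tau\ge Rn$ for large $n$.

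Now fix $n$ and take any $h$ inputs in the domain of $f_n$. Run the $h$ copies of $U$ in parallel. The number of rounds does not depend on $h$. The cost is a sum of $h$ independent, uniformly bounded terms, each with mean at most $(\kappa+1)d$. By Chebyshev's inequality, it exceeds $h((\kappa+1)d+1)$ with probability $O_n(1/h)$, uniformly in the inputs. Lemma~\ref{lem:sim}, with $h$ as the asymptotic parameter, lets the terminals find all $h$ leaves with vanishing error. They then exchange the $2h$ leaf labels. Thus, for large $n$,
\[
\limsup_{h\to\infty}\frac{\mathsf R(f_n^h)}h\le(\kappa+1)d+3\le(\kappa+2)\delta n\le\epsilon Rn .
\]
This proves Theorem~\ref{th3}.

\section{Conclusion}\label{sec:concl}
For general finite-alphabet sources and noiseless two-way communication, the information-spectrum formula is the UCR capacity when the number of rounds is sublinear. With linearly many rounds, neither the restricted nor the unrestricted formula determines the capacity within any constant factor. We have not found a formula for the unrestricted capacity itself. Our sources are obtained by random sampling and are not claimed to be stationary, the functions in Theorem~\ref{th3} are partial, and the rate $R$ tends to zero with $\epsilon$. It would be interesting to know whether $R$ can be kept fixed and, in particular, whether $C(0)=\Gamma(0)$ holds for every general source.

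\end{document}
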